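\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\textbf{Compressed sensing with coherent tight frames: the exact
worst-case error of $l_q$-minimization for $0<q\leq1$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction, from noisy linear data, of a signal whose
coefficients in a tight frame are nearly sparse. For every $0<q\le1$ we
determine the exact worst-case error of $l_q$-minimization under the $D$-RIP
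condition $\delta_{2s}\le\delta$, jointly in the noise level and the
coefficient tail. This is the optimal form of the estimates of Li and Lin
\cite{LiLin}. Without noise, and for $q\le2(1-\delta)/(1+\delta)$, the best
constant is $\sqrt{(1+\delta)/\delta}\,(2\delta/(1-\delta))^{1/q}$. The noise
constant can be kept bounded as $q\to0$, and both constants can be chosen
independently of $q$ if and only if $\delta<1/3$. We also remove the upper
half of the $D$-RIP. If the measurement matrix lengthens no frame element, the
lower half alone gives stable recovery for all $q<2(1-\delta)/(1+\delta)$.
\end{abstract}

\section{Introduction}
Compressed sensing is concerned with recovering a sparse signal from far fewer
measurements than its dimension. The data are
$$y=Af+z,\qquad \|z\|_2\le\varepsilon,$$
where $A$ is a known $m\times n$ matrix and $f\in\mR^n$ is unknown. When $f$
is nearly $s$-sparse in the standard basis, one usually selects the vector of
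least $l_1$-norm that fits the data, and analyses this method by the
restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}. The
sufficient condition $\delta_{2s}<0.414$ of Cand\`es \cite{Candes} was relaxed
to $0.453$ by Foucart and Lai \cite{FL}, to $0.493$ by Mo and Li \cite{Mo},
and to $1/\sqrt2$ by Cai and Zhang \cite{CZ}. By the examples of Davies and
Gribonval \cite{DG}, the last value cannot be increased.

Many signals are sparse only in a redundant system. Let $D$ be an $n\times d$
matrix whose columns $D_1,\dots,D_d$ form a tight frame, that is, $DD^*=\Id$.
For $0<q\le1$ we consider
$$\hat f\in\argmin_{\tilde f\in\mR^n}\|D^*\tilde f\|_q\quad\mbox{subject to}
\quad\|A\tilde f-y\|_2\le\varepsilon.\eqno{(P_{q,\varepsilon})}$$
Write $\Sigma_k$ for the set of $k$-sparse vectors in $\mR^d$, and $v_{[s]}$
for a best $s$-term approximation of $v$. The next notion is due to Cand\`es,
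Eldar, Needell and Randall \cite{CENR}.

\begin{definition}[$D$-RIP]
The constant $\delta_k$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2
\qquad(v\in\Sigma_k).$$
\end{definition}

The known guarantees for $(P_{q,\varepsilon})$ take the form
\begin{equation}\label{form}
\|\hat f-f\|_2\le C_0\,\sigma(f)+C_1\varepsilon,\qquad
\sigma(f):=\frac{\|D^*f-(D^*f)_{[s]}\|_q}{s^{1/q-1/2}}.
\end{equation}
For $q=1$ this was proved in \cite{CENR} under $\delta_{2s}<0.08$. Li and Lin
\cite{LiLin} reached $\delta_{2s}<0.493$, and $\delta_{2s}<0.656$ when there
are at most $4s$ coefficients. They also proved (\ref{form}) for
$\delta_{2s}<1/2$ and all sufficiently small $q$. Zhang and Li \cite{ZL15}
later obtained $\delta_{2s}<1/\sqrt2$ for $q=1$.

For $D=\Id$, Sun \cite{Sun} showed that $\delta_{2s}<1$ suffices for small
$q$, and Wen, Li and Zhu \cite{WLZ} enlarged the range of $q$. Zhang and Li
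\cite{ZL19} found the sharp condition. It can be written as
$\delta_{2s}<\delta(q)$, where
\begin{equation}\label{kappa}
\delta(q)=\frac1{2\kappa_q(1)-1},\qquad
\kappa_q(\theta)=\max_{0\le a\le1}\frac{1+\theta a^{2-q}}{1+a^2}.
\end{equation}
Such conditions pass to tight frames by adjoining the orthogonal complement of
the frame; see for instance \cite[(13)]{HX}. We therefore regard the threshold
$\delta(q)$ as known.

The size of the error is much less well understood. In
\cite[Theorem 4.4]{LiLin} and in \cite[Theorem 2]{WLZ}, both constants in
(\ref{form}) grow faster than exponentially in $1/q$, so those estimates say
little in the range of $q$ for which they were designed. We know of no result
in the literature that identifies the true error.

The first goal of this paper is to identify it. Fix $q\in(0,1]$ and
$\delta\in(0,1)$. Let $\cW(\sigma,\varepsilon)$ be the supremum of
$\|\hat f-f\|_2$ over all $s$, all tight frames $D$, all $A$ with
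$\delta_{2s}\le\delta$, all $f,y$ with $\sigma(f)\le\sigma$ and
$\|Af-y\|_2\le\varepsilon$, and all solutions $\hat f$ of
$(P_{q,\varepsilon})$. We show that $\cW$ equals the value of an explicit
maximization problem in five real variables. The resulting estimate holds for
every $s$, and no estimate in terms of $q,\delta,\sigma,\varepsilon$ can be
smaller. It has several explicit consequences. For example,
$$\cW(\sigma,0)=\sqrt{\frac{1+\delta}{\delta}}
\left(\frac{2\delta}{1-\delta}\right)^{1/q}\sigma
\qquad\mbox{if}\quad q\le\frac{2(1-\delta)}{1+\delta},$$
and (\ref{form}) holds with constants independent of $q$ exactly when
$\delta<1/3$. At the value $\delta_{2s}=1/14$ considered in \cite{LiLin}, the
constants obtained there for $q=1$ are $C_0\approx5.06$ and $C_1\approx10.57$.
We obtain $\|\hat f-f\|_2\le\max\{2.25\,\sigma(f),\,4.83\,\varepsilon\}$ for
all $0<q\le1$ at once.

The second goal is to weaken the hypothesis by dropping the upper bound on
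$2s$-sparse vectors.

\begin{definition}[One-sided $D$-RIP]\label{onesided}
Put $N(v)=\|ADv\|_2^2-(1-\delta)\|Dv\|_2^2$. We say that $A$ has the one-sided
$D$-RIP of order $2s$ with constant $\delta$ if
$$N(v)\ge0\quad(v\in\Sigma_{2s}),\qquad
N(v)\le2\delta\|v\|_2^2\quad(v\in\Sigma_2).$$
\end{definition}

This follows from $\delta_{2s}\le\delta$, because $\|Dv\|_2\le\|v\|_2$. It
also follows from the lower $D$-RIP inequality together with the normalization
$\|AD_j\|_2\le\|D_j\|_2$ (Lemma \ref{columns}). Define $\cW^-$ in the same way
as $\cW$, with the one-sided $D$-RIP in place of $\delta_{2s}\le\delta$. We
determine $\cW^-$ as well. In particular, (\ref{form}) holds under this weaker
hypothesis for every $\delta<1$ and every $q<2(1-\delta)/(1+\delta)$, whatever
the value of $s$.

Several ideas are borrowed. Averaging over sparse vectors comes from Cai and
Zhang \cite{CZ}, and the second moment estimate in Lemma \ref{tail} is
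essentially that of Zhang and Li \cite{ZL19}. We generate the sparse vectors
by the pivotal sampling method of Deville and Till\'e \cite{DT}. Oliveira
\cite{Oliveira} and Lecu\'e and Mendelson \cite{LM} used random sparsification
to avoid upper RIP bounds in $l_1$ theory. The rank-one examples go back to
\cite{DG,CZ}. The main new steps are a lossless reduction to five variables
(Lemma \ref{upper}) and a construction of coherent frames on which the actual
minimizer realizes the bound in the presence of noise (Lemma \ref{lower}).

The rest of the paper is arranged as follows. Section 2 contains notation and
lemmas. Section 3 treats the $D$-RIP, first in general and then in the special
cases $\varepsilon=0$ and $d\le4s$. Its main results are Theorems \ref{main},
\ref{uniform} and \ref{noiseless}. Section 4 treats the one-sided $D$-RIP, and
its main result is Theorem \ref{main2}.

\section{Lemmas}
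We begin with the maximization problem. Given $q,\delta$ and
$\sigma,\varepsilon\ge0$, consider points $(u,a,\nu,\alpha,\beta)\in\mR^5$ and
the conditions
\begin{gather}
u\ge0,\qquad 0\le a\le1\le\nu,\qquad 0\le\beta\le\alpha,\qquad
\alpha^2+\beta^2\le2\delta,\label{c1}\\
u^q(\nu a^q-1)\le2\sigma^q,\label{c2}\\
u^2\rho\le4\varepsilon^2,\quad\mbox{where}\quad
\rho=(1+\delta)(1+\nu a^2)-(\alpha+\nu a\beta)^2,\label{c3}\\
\alpha^2+\nu\beta^2\le1+\delta.\label{c4}
\end{gather}
A point is \emph{weakly admissible} if it satisfies (\ref{c1})--(\ref{c3}),
and \emph{admissible} if it also satisfies (\ref{c4}). Its \emph{size} is
$u\sqrt{1+\nu a^2}$. Let $E(\sigma,\varepsilon)$ and $E^-(\sigma,\varepsilon)$
be the suprema of the sizes of admissible and weakly admissible points,
respectively. A point models an error vector with $s$ entries equal to
$u/\sqrt s$ and $\nu s$ entries equal to $au/\sqrt s$.

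We shall work with the quadratic form
$$M(v)=2\delta\|v\|_2^2-N(v),\qquad v\in\mR^d.$$
In Lemmas \ref{Mform}--\ref{weak}, $A$ has the one-sided $D$-RIP of order $2s$
with constant $\delta$.

\begin{lemma}\label{Mform}
We have $M(v)\le(1+\delta)\|v\|_2^2$ on $\mR^d$, $M(v)\le2\delta\|v\|_2^2$ on
$\Sigma_{2s}$, and $M\ge0$ on $\Sigma_2$. If $\delta_{2s}\le\delta$, then
$M\ge0$ on $\Sigma_{2s}$. Moreover,
\begin{equation}\label{Mx}
M(D^*h)=(1+\delta)\|h\|_2^2-\|Ah\|_2^2\qquad(h\in\mR^n).
\end{equation}
\end{lemma}
\begin{proof}
The inequalities follow from the definitions and $\|Dv\|_2\le\|v\|_2$. The
identity follows from $DD^*h=h$ and $\|D^*h\|_2=\|h\|_2$.
\end{proof}

\begin{lemma}\label{round}
Let $v\in\mR^d$, let $k$ be an integer, and let $p_j\in(0,1]$, for $j$ in the
support of $v$, satisfy $\sum p_j\le k$. There is a finitely valued random
vector $X\in\Sigma_k$, supported in the support of $v$, such that
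$$\mE X=v,\qquad \mE\|X\|_2^2=\sum_j v_j^2/p_j,\qquad
\mE M(X)-M(v)=\mE M(X-v)\ge0.$$
\end{lemma}
\begin{proof}
Start from $\pi=p$. As long as two coordinates $\pi_i,\pi_j$ lie in $(0,1)$,
move $\pi$ to one of the two points at which the line $\pi+\mR(e_i-e_j)$
leaves the unit cube. Choose the probabilities so that the move has mean zero.
Each move preserves $\sum\pi_j$ and reduces the number of fractional
coordinates. If one fractional coordinate remains at the end, round it to $0$
or $1$, again with a move of mean zero.

The final vector $\pi$ has entries in $\{0,1\}$, mean $p$, and at most
$\lceil\sum p_j\rceil\le k$ ones. Put $X_j=v_j\pi_j/p_j$. The identities in
the statement follow. Finally, $X-v$ is a sum of martingale differences
$\Delta_i\in\Sigma_2$. The cross terms have mean zero, so
$\mE M(X-v)=\sum_i\mE M(\Delta_i)\ge0$ by Lemma \ref{Mform}.
\end{proof}

Now let $\sigma(f)\le\sigma$ and $\|Af-y\|_2\le\varepsilon$, and let $\hat f$
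solve $(P_{q,\varepsilon})$. Put $h=\hat f-f$ and $x=D^*h$. Let $T$ index the
$s$ largest entries of $x$ in magnitude, and set
$$u=\|x_T\|_2,\qquad w=\|x_{T^c}\|_2,\qquad r=u^q+2\sigma^q.$$
Then $\|h\|_2^2=u^2+w^2$ and $\|Ah\|_2\le2\varepsilon$. If $T_0$ indexes the
$s$ largest entries of $D^*f$, the inequality
$\|D^*f+x\|_q^q\le\|D^*f\|_q^q$ and the triangle inequality for
$\|\cdot\|_q^q$ give
$$\|x_{T_0^c}\|_q^q\le\|x_{T_0}\|_q^q+2\|(D^*f)_{T_0^c}\|_q^q.$$
Passing from $x_{T_0},x_{T_0^c}$ to $x_T,x_{T^c}$ preserves this inequality.
By H\"older's inequality and the choice of $T$,
\begin{equation}\label{cone}
\|x_{T^c}\|_q^q\le s^{1-q/2}r,\qquad \|x_{T^c}\|_\infty\le u/\sqrt s.
\end{equation}

If $w=0$, Lemma \ref{Mform} gives $(1-\delta)u^2\le\|Ah\|_2^2$. Then
$(u,0,1,\sqrt{2\delta},0)$ is an admissible point of size $\|h\|_2$. So in the
proofs of the upper bounds we may assume $w>0$, and hence $u>0$. Define
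$\ell>0$ by
\begin{equation}\label{ell}
\ell^{\,2-q}w^{2q-2}=r.
\end{equation}

\begin{lemma}\label{tail}
We have $w\le\ell$ and $w^2\le u\ell$. The numbers $p_j=s^{q/2}|x_j|^q/r$, for
$j$ in the support of $x_{T^c}$, satisfy
$$p_j\le\min\{1,u/\ell\},\qquad\sum p_j\le s,\qquad
\sum x_j^2/p_j\le\ell^2.$$
\end{lemma}
\begin{proof}
By (\ref{cone}), $w^2\le u^{2-q}r$. Inserting (\ref{ell}) gives $w^2\le u\ell$.
Since $u^q\le r$, we also get $w^q\le r$, which by (\ref{ell}) means
$w\le\ell$.

Next, (\ref{cone}) gives $\sum p_j\le s$ and $p_j\le u^q/r\le1$. Also
$r\ge\ell^{2-q}(u\ell)^{q-1}=\ell u^{q-1}$, so $p_j\le u/\ell$. Finally, by
H\"older's inequality,
$$\sum\frac{x_j^2}{p_j}=\frac r{s^{q/2}}\sum_{j\in T^c}|x_j|^{2-q}
\le\frac r{s^{q/2}}\bigl(s^{1-q/2}r\bigr)^{\frac q{2-q}}
\bigl(w^2\bigr)^{\frac{2-2q}{2-q}}
=\bigl(rw^{2-2q}\bigr)^{\frac2{2-q}}=\ell^2.$$
\end{proof}

For a number $t$ with
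\begin{equation}\label{range}
w\le t\le\min\{\ell,\sqrt{u\ell}\},
\end{equation}
put $a=t^2/(u\ell)$ and $\nu=\ell^2/t^2$. Then $a\le1\le\nu$. Condition
(\ref{c2}) holds because $u^q\nu a^q=\ell^{2-q}t^{2q-2}\le r$. The point
$(u,a,\nu,\alpha,\beta)$ has size $\sqrt{u^2+t^2}\ge\|h\|_2$, and
\begin{equation}\label{F}
u^2\rho=F(t,\alpha,\beta):=(1+\delta)(u^2+t^2)-(\alpha u+\beta\ell)^2.
\end{equation}

\begin{lemma}\label{weak}
There are $\alpha\ge\beta\ge0$ with $\alpha^2+\beta^2=2\delta$ and
$F(w,\alpha,\beta)\le\|Ah\|_2^2$. Consequently
$\|h\|_2\le E^-(\sigma,\varepsilon)$.
\end{lemma}
\begin{proof}
By (\ref{Mx}), we need $M(x)\le(\alpha u+\beta\ell)^2$. We apply Lemma
\ref{round} to $x$ with $k=2s$. Together with Lemma \ref{Mform}, it gives
$M(x)\le2\delta\,\mE\|X\|_2^2$.

If $\ell\le u$, use the probabilities $1$ on $T$ and $p_j$ on $T^c$. Then
$M(x)\le2\delta(u^2+\ell^2)$, and we take $(\alpha,\beta)$ proportional to
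$(u,\ell)$.

If $\ell>u$, use $2u/(u+\ell)$ on $T$ and $2\ell p_j/(u+\ell)$ on $T^c$. By
Lemma \ref{tail} these numbers are at most $1$ and their sum is at most $2s$.
Now $\mE\|X\|_2^2\le(u+\ell)^2/2$, and we take $\alpha=\beta=\sqrt\delta$.

The last assertion follows by taking $t=w$ in (\ref{range}).
\end{proof}

The next lemma goes in the opposite direction. It adds many short, repeated
vectors to an orthonormal basis. They hardly change the frame operator, but
they dominate the $l_q$-norm and so push the minimizer towards a prescribed
plane.

\begin{lemma}\label{lower}
If $\varepsilon>0$, then $\cW(\sigma,\varepsilon)\ge E(\sigma,\varepsilon)$
and $\cW^-(\sigma,\varepsilon)\ge E^-(\sigma,\varepsilon)$.
\end{lemma}
\begin{proof}
Fix an admissible, respectively weakly admissible, point with $u>0$.

\emph{Step 1: strict inequalities.} Decrease $u$ slightly, so that (\ref{c3})
becomes strict. If $a>0$, decrease $a$ slightly, so that (\ref{c2}) becomes
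strict; if $a=0$ it is strict already. Next replace $\delta$ by a nearby
$\delta'<\delta$ and multiply $(\alpha,\beta)$ by $\sqrt{\delta'/\delta}$.
This preserves (\ref{c1}), and (\ref{c4}) if it held. If now $\rho\le0$,
shrink $(\alpha,\beta)$ until $\rho$ is small and positive. Thus, at the cost
of an arbitrarily small change of size, the conditions hold with $\delta'$ in
place of $\delta$, and
\begin{equation}\label{strict}
u^q(\nu a^q-1)<2\sigma^q,\qquad 0<u^2\rho<4\varepsilon^2.
\end{equation}

\emph{Step 2: the signal and the data.} Let $s$ be large. Index the
coordinates of $\mR^n$ by a disjoint union $\{0\}\cup I\cup J$, where
$|I|=s-1$ and $|J|=\lceil\nu s\rceil$. Let $\phi,\psi$ be the indicator
vectors of $I,J$, normalized to have length one. Put
$$x=u(\phi+a\sqrt\nu\,\psi),\qquad v=\alpha\phi+\beta\sqrt\nu\,\psi,\qquad
G=(1+\delta')\Id-vv^*+K\zeta\zeta^*,$$
where $\zeta\in\spn(\phi,\psi)$ is a unit vector orthogonal to $x$. Then
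$\|x\|_2$ is the size of the point, and $\langle Gx,x\rangle=u^2\rho>0$.

For an admissible point take $K=0$. Then $G$ is positive semidefinite by
(\ref{c4}). For a weakly admissible point take $K\ge0$ so large that $G$ is
positive semidefinite. This is possible since $\langle Gx,x\rangle>0$, and $K$
depends only on a $2\times2$ matrix that does not involve $s$. Put
$A_0=G^{1/2}$.

Split $J=J_1\cup J_2$, where $J_1$ is a largest subset with
$\|x_{J_1}\|_q^q\le s^{1-q/2}\sigma^q$. Define
$$f=s^{1/q}e_0-x_{I\cup J_1},\qquad f'=f+x=s^{1/q}e_0+x_{J_2},\qquad
y=\tfrac12A_0(f+f').$$
By (\ref{strict}), both $A_0f$ and $A_0f'$ are within $\varepsilon$ of $y$.
Let $P=\|x_{I\cup J_1}\|_q^q$ and $Q=\|x_{J_2}\|_q^q$. As $s\to\infty$ we have
$Q=O(s^{1-q/2})$ and
\begin{equation}\label{gap}
\frac{P-Q}{s^{1-q/2}}\longrightarrow
u^q(1-\nu a^q)+2\min\{\sigma^q,\nu a^qu^q\}>0.
\end{equation}

\emph{Step 3: the frame.} Call $I,J_1,J_2$ the blocks. Let $\Omega$ consist of
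$0$ and one index from each nonempty block. Let $\cC$ consist of all
$e_i-e_j$ with $i\ne j$ in the same block, together with a basis of the space
of vectors supported in $\Omega$ and orthogonal to $f$ and $f'$. A vector
orthogonal to $\cC$ is constant on each block and agrees on $\Omega$ with a
combination of $f$ and $f'$. Hence $\cC^\perp=V:=\spn(f,f')$.

For an integer $L$, let the columns of the matrix $C$ be $L$ copies of
$L^{-2/3}c$ for each $c\in\cC$. Put
$$S=\Id+CC^*,\qquad D=S^{-1/2}[\,\Id\ \ C\,],\qquad A=A_0S^{-1/2}.$$
Then $DD^*=\Id$. The matrix $S$ is the identity on $V$, and $S\to\Id$ as
$L\to\infty$ with $s$ fixed. In particular $Af=A_0f$ and $D^*f=(f,0)$. So
$\|Af-y\|_2\le\varepsilon$ and $\sigma(f)\le\sigma$.

\emph{Step 4: the $D$-RIP.} Let $g\neq0$ be a combination of $2s$ columns of
$[\,\Id\ \ C\,]$. Then $g$ is a combination of at most $2s+4$ vectors, each of
the form $e_j$, or $e_i-e_j$ with $i,j$ in one block. Regard these differences
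as the edges of a graph on the coordinates. Let $\Gamma$ be the union of the
components that contain an index $j$ for which $e_j$ is used. Such a component
with $k$ vertices uses at least $k$ of the vectors, so $|\Gamma|\le2s+4$. On
every other component, $v$ is constant and the entries of $g$ sum to zero.
Hence $\langle v,g\rangle=\langle v_\Gamma,g\rangle$.

The entries of $v$ on $J$ are at most $\beta/\sqrt s$, and those on $I$ are at
least as large. Thus
$\|v_\Gamma\|_2^2\le\alpha^2+(1+5/s)\beta^2\le2\delta'+5/s$, and
$$\langle Gg,g\rangle\ge(1-\delta'-5/s)\|g\|_2^2.$$
If $K=0$, then also $\langle Gg,g\rangle\le(1+\delta')\|g\|_2^2$. For any $K$,
a combination $g$ of two columns has at most six nonzero entries, and then
$\langle Gg,g\rangle\le(1+\delta'+6K/(s-1))\|g\|_2^2$.

The ratio that occurs in the $D$-RIP is
$\|A_0S^{-1}g\|_2^2/\|S^{-1/2}g\|_2^2$. As $L\to\infty$ it tends to
$\langle Gg,g\rangle/\|g\|_2^2$ uniformly in $g$. So for $s$ large and then
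$L$ large, we have $\delta_{2s}\le\delta$ in the admissible case, and the
one-sided $D$-RIP with constant $\delta$ in the weakly admissible case.

\emph{Step 5: the minimizers.} Let $\hat f_L$ be any solution of
$(P_{q,\varepsilon})$. Then $g_L=S^{-1/2}\hat f_L$ minimizes
$$\|g\|_q^q+L^{1-2q/3}\sum_{c\in\cC}|\langle c,g\rangle|^q
\quad\mbox{subject to}\quad\|A_0g-y\|_2\le\varepsilon.$$
The vector $f'$ is feasible and has value $s+Q$. So $(g_L)$ is bounded, and it
has the same limit points as $(\hat f_L)$. Since $L^{1-2q/3}\to\infty$, each
limit point $g$ lies in $V$. It is feasible and satisfies $\|g\|_q^q\le s+Q$.

Write $g=\tau f'-\mu x$. Since $Ge_0=(1+\delta')e_0$, feasibility gives
$s^{1/q}|\tau-1|\le\varepsilon$, and so $|\tau|^q\ge1-\varepsilon^q/s$.
Therefore
$$s+Q\ge s|\tau|^q+P|\mu|^q+Q|\tau-\mu|^q
\ge(s+Q)(1-\varepsilon^q/s)+(P-Q)|\mu|^q.$$
That is, $(P-Q)|\mu|^q\le\varepsilon^q(1+Q/s)$. By (\ref{gap}), $\mu\to0$ and
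$\tau\to1$ as $s\to\infty$, uniformly over the limit points. The vector $g-f$
equals $(1-\mu)x$ on $I\cup J_1$ and $(\tau-\mu)x$ on $J_2$. Hence
$\|g-f\|_2\ge(1-o(1))\|x\|_2$. Taking $s$ large and then $L$ large completes
the proof.
\end{proof}

\begin{rem}
The matrix $A$ above is square, but the examples can be made as undersampled
as one likes. Take the direct sum with a wide matrix whose RIP constant of
order $2s$ is at most $\delta$. On the new coordinates use the standard basis,
zero signal and zero data. Every minimizer vanishes there, so the error is
unchanged.
\end{rem}

\section{Recovery under the $D$-RIP}
In this section we assume $\delta_{2s}\le\delta$. We keep the notation
$h,x,T,u,w,\ell,F$ of (\ref{cone})--(\ref{F}).

\subsection{General signal recovery}
\begin{lemma}\label{upper}
We have $\|h\|_2\le E(\sigma,\varepsilon)$.
\end{lemma}
\begin{proof}
It suffices to find $t$ satisfying (\ref{range}) and $\alpha\ge\beta\ge0$ such
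that $\alpha^2+\beta^2\le2\delta$, $F(t,\alpha,\beta)\le\|Ah\|_2^2$, and
\begin{equation}\label{psd}
\alpha^2+\beta^2\ell^2/t^2\le1+\delta.
\end{equation}
If $t^2\ge\delta\ell^2$, then (\ref{psd}) follows from the other requirements.
Indeed, in that case $1\le\nu\le1/\delta$, and $\beta\le\alpha$ gives
$\alpha^2+\nu\beta^2\le\frac12(1+\nu)(\alpha^2+\beta^2)\le1+\delta$.

\emph{Case 1: $w^2\ge\delta\ell^2$.} Take $t=w$ and use Lemma \ref{weak}.

\emph{Case 2: $u\le\delta\ell$.} Take $t^2=u\ell$ and
$\alpha^2=\beta^2=(1+\delta)u/(u+\ell)\le\delta$. Then (\ref{range}) holds,
(\ref{psd}) holds with equality, and $F(t,\alpha,\beta)=0$.

\emph{Case 3: $w^2<\delta\ell^2$ and $u>\delta\ell$.} Put
$t_0=\sqrt\delta\,\ell$. Every $t\in[w,t_0]$ satisfies (\ref{range}). Apply
Lemma \ref{round} to $x_{T^c}$, with $k=s$ and the probabilities of Lemma
\ref{tail}. For the resulting vector $X$ put
$$\gamma=\mE M(X-x_{T^c})\ge0,\qquad t_1^2=w^2+\frac{\gamma}{1+\delta}.$$
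Consider the quadratic form on $\mR^2$ given by
$$B(\xi,\eta)=\mE M(\xi x_T+\eta X)=M(\xi x_T+\eta x_{T^c})+\gamma\eta^2.$$
Applying Lemma \ref{Mform} to each of the two expressions, we get
$$0\le B(\xi,\eta)\le2\delta(\xi^2u^2+\eta^2\ell^2),\qquad
B(\xi,\eta)\le(1+\delta)(\xi^2u^2+\eta^2t_1^2),$$
and $B(1,1)=(1+\delta)(u^2+t_1^2)-\|Ah\|_2^2$.

Since $B\ge0$, the Cauchy--Schwarz inequality for $B$ provides a linear form
$\Lambda$ with $\Lambda^2\le B$ and $\Lambda(1,1)^2=B(1,1)$. Write
$\Lambda(\xi,\eta)=\alpha u\xi+\beta\ell\eta$. The two upper bounds on $B$
give the first two of the inequalities
\begin{equation}\label{three}
\alpha^2+\beta^2\le2\delta,\qquad
\alpha^2+\beta^2\ell^2/t_1^2\le1+\delta,\qquad
F(t_1,\alpha,\beta)\le\|Ah\|_2^2,
\end{equation}
and the value of $B(1,1)$ gives the third. All three survive the passage to
$|\alpha|,|\beta|$, so we assume $\alpha,\beta\ge0$.

If $\beta\le\alpha$, take $t=\min\{t_0,t_1\}$. The function $F$ increases with
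$t$, and (\ref{psd}) holds either by (\ref{three}) or because
$t^2=\delta\ell^2$.

If $\beta>\alpha$, we use $(t_0,\sqrt\delta,\sqrt\delta)$ instead. Here
$\alpha^2\le\delta$ and $\alpha\beta\le\delta$. Put $c=1+\delta-\alpha^2$, so
that $t_1^2\ge\beta^2\ell^2/c$ by (\ref{three}). Using this and then
$u>\delta\ell$, we obtain
\begin{align*}
F(t_1,\alpha,\beta)-F(t_0,\sqrt\delta,\sqrt\delta)
&\ge\Bigl(\frac{\alpha^2\beta^2}c-\delta^2\Bigr)\ell^2
+2(\delta-\alpha\beta)u\ell+(\delta-\alpha^2)u^2\\
&\ge\Bigl(\frac{\alpha^2\beta^2}c-2\delta\alpha\beta+c\delta^2\Bigr)\ell^2
=\frac{(\alpha\beta-c\delta)^2}c\,\ell^2\ge0.
\end{align*}
Thus $F(t_0,\sqrt\delta,\sqrt\delta)\le\|Ah\|_2^2$, as required.
\end{proof}

We can now state the main theorem of the paper.

\begin{thm}\label{main}
Let $0<q\le1$ and $0<\delta<1$. If $\delta_{2s}\le\delta$ and
$\|Af-y\|_2\le\varepsilon$, then every solution of $(P_{q,\varepsilon})$
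satisfies
$$\|\hat f-f\|_2\le E(\sigma(f),\varepsilon).$$
If $\delta<\delta(q)$, then
$\cW(\sigma,\varepsilon)=E(\sigma,\varepsilon)<\infty$ for all
$\sigma,\varepsilon\ge0$. If $\delta\ge\delta(q)$, then
$\cW(\sigma,\varepsilon)=E(\sigma,\varepsilon)=\infty$ for all $\sigma\ge0$
and $\varepsilon>0$.
\end{thm}
\begin{proof}
Lemma \ref{upper} gives the estimate. With Lemma \ref{lower} it gives $\cW=E$
for $\varepsilon>0$. For $\delta<\delta(q)$, finiteness is proved in Theorem
\ref{explicit} and the case $\varepsilon=0$ in Theorem \ref{noiseless}.
Neither proof uses the present theorem.

For $\delta\ge\delta(q)$, let $a\in(0,1)$ attain $\kappa_q(1)$. Put
$\nu=a^{-q}$ and
\begin{equation}\label{parallel}
(\alpha,\beta)=\sqrt{\frac{1+\delta}{1+\nu a^2}}\;(1,a).
\end{equation}
Then $\rho=0$, (\ref{c4}) is an equality, and
$\alpha^2+\beta^2=(1+\delta)/\kappa_q(1)\le2\delta$. So the point is
admissible for every $u$.
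\end{proof}

To obtain explicit constants, put
$$c_q(\theta)=\sqrt{1+\theta}\,\Bigl(\frac2{\theta-1}\Bigr)^{1/q}
\qquad(\theta>1).$$
This function is decreasing, as one sees from its logarithmic derivative.
Since $\nu a^2\le\nu a^q$, condition (\ref{c2}) shows that for every weakly
admissible point
\begin{equation}\label{branch}
\nu a^q\ge\theta\quad\Longrightarrow\quad
u\sqrt{1+\nu a^2}\le c_q(\theta)\,\sigma.
\end{equation}

\begin{thm}\label{explicit}
Let $\delta<\delta(q)$. Choose $\theta>1$ such that $\kappa=\kappa_q(\theta)$
satisfies $\delta(2\kappa-1)<1$, which is possible by continuity. Then
$E(\sigma,\varepsilon)\le\max\{C_0\sigma,\,C_1\varepsilon\}$, where
$$C_0=c_q(\theta),\qquad
C_1=\frac{2\sqrt\kappa}{\sqrt{1-\delta}-\sqrt{2\delta(\kappa-1)}}.$$
\end{thm}
\begin{proof}
By (\ref{branch}) we need only consider admissible points with
$\nu a^q\le\theta$. For these, $H=(1+a^2)/(1+\nu a^2)$ lies in $[1/\kappa,1]$.
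Put $b=\alpha^2+\beta^2\le2\delta$. By (\ref{c4}),
$(\nu-1)\beta^2\le1+\delta-b$. Writing
$\alpha+\nu a\beta=(\alpha+a\beta)+(\nu-1)a\beta$, we get
$$\frac{\alpha+\nu a\beta}{\sqrt{1+\nu a^2}}
\le\sqrt{bH}+\sqrt{(1+\delta-b)(1-H)}.$$
By Lagrange's identity,
$$\frac\rho{1+\nu a^2}\ge\Bigl(\sqrt{(1+\delta-b)H}-\sqrt{b(1-H)}\Bigr)^2.$$
The expression in brackets decreases in $b$ and increases in $H$, so it is at
least $2/C_1>0$. By (\ref{c3}), the size is at most $C_1\varepsilon$.
\end{proof}

\begin{rem}
As $q\to0$ we have $\kappa_q(\theta)\to(1+\theta)/2$. So for any $\delta<1$
and any fixed $\theta\in(1,1/\delta)$, the theorem applies to all small $q$,
and $C_1$ stays bounded.
\end{rem}

\begin{thm}\label{uniform}
If $\delta_{2s}\le\delta<1/3$, then for every $q\in(0,1]$
$$\|\hat f-f\|_2\le\max\Bigl\{\frac94\,\sigma(f),\
\frac{2\sqrt2}{\sqrt{1-\delta}-\sqrt{2\delta}}\;\varepsilon\Bigr\}.$$
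If $\delta\ge1/3$, there are no constants $C_0,C_1$ independent of $q$ for
which $\delta_{2s}\le\delta$ implies (\ref{form}).
\end{thm}
\begin{proof}
For $q\le2/3$ take $\theta=3$. Then $c_q(\theta)=2$, and
$\theta a^{2-q}\le3a^{4/3}\le1+2a^2$ on $[0,1]$ by the arithmetic-geometric
mean inequality. For $q>2/3$ take $\theta=2\sqrt2$. Then
$c_q(\theta)\le c_{2/3}(\theta)<9/4$, and
$\theta a^{2-q}\le2\sqrt2\,a\le1+2a^2$. In both cases
$\kappa_q(\theta)\le2$. Since $C_1$ increases with $\kappa$, the estimate
follows from Lemma \ref{upper} and Theorem \ref{explicit}.

For the converse it is enough to treat $\delta=1/3$. For $1<\nu<3$, the point
$(1,1,\nu,3^{-1/2},3^{-1/2})$ is admissible for
$\sigma=((\nu-1)/2)^{1/q}$ and $\varepsilon^2=(1+\nu)(3-\nu)/12$. By Lemma
\ref{lower}, the estimate (\ref{form}) would force
$$\sqrt{1+\nu}\le C_0\Bigl(\frac{\nu-1}2\Bigr)^{1/q}
+C_1\sqrt{\frac{(1+\nu)(3-\nu)}{12}}.$$
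Letting $q\to0$ and then $\nu\to3$ gives a contradiction.
\end{proof}

\subsection{Special case: $\varepsilon=0$}
Let $\delta<\delta(q)$. For $0<a\le1$ put
$$g(a)=(1-\delta)a^{q-2}+(1+\delta)a^q-2\delta,\qquad
\Psi(a)=\sqrt{\frac{(1+\delta)(1+a^2)}{2\delta}}\,
\Bigl(\frac{4\delta}{g(a)}\Bigr)^{1/q}.$$
By (\ref{kappa}),
\begin{equation}\label{gpos}
a^{2-q}g(a)=(1+\delta)(1+a^2)-2\delta(1+a^{2-q})
\ge(1+a^2)\Bigl(1-\frac\delta{\delta(q)}\Bigr)>0.
\end{equation}
The first inequality is an equality when $a$ attains $\kappa_q(1)$.

\begin{lemma}\label{astar}
The function $\Psi$ has a unique maximizer $a_*\in(0,1]$. If
$q\le2(1-\delta)/(1+\delta)$, then $a_*=1$. Otherwise $a_*$ is the unique zero
in $(0,1)$ of
$$\chi(a)=(2-q)(1-\delta)a^{-2}+2(1-\delta)-q(1+\delta)-2\delta qa^{2-q}.$$
\end{lemma}
\begin{proof}
The derivative of $\log\Psi$ has the sign of
$qa^2g(a)-(1+a^2)ag'(a)=a^q\chi(a)$. The function $\chi$ is strictly
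decreasing and tends to $+\infty$ as $a\to0$. Finally,
$\chi(1)=4(1-\delta)-2q(1+\delta)$.
\end{proof}

\begin{thm}\label{noiseless}
If $\delta<\delta(q)$, then $\cW(\sigma,0)=E(\sigma,0)=C^*\sigma$, where
$C^*=\Psi(a_*)$. In particular,
$$C^*=\sqrt{\frac{1+\delta}\delta}\Bigl(\frac{2\delta}{1-\delta}\Bigr)^{1/q}
\qquad\mbox{if}\quad q\le\frac{2(1-\delta)}{1+\delta}.$$
The constant $C^*$ cannot be reduced even for $D=\Id$.
\end{thm}
\begin{proof}
Take an admissible point with $u>0$. By the Cauchy--Schwarz inequality and
(\ref{c4}),
$$(\alpha+\nu a\beta)^2\le(\alpha^2+\nu\beta^2)(1+\nu a^2)
\le(1+\delta)(1+\nu a^2).$$
Since $\rho\le0$, equality holds throughout, and this forces (\ref{parallel}).
The condition $\alpha^2+\beta^2\le2\delta$ then says that $a>0$ and
$$\nu\ge\nu(a):=\frac{1-\delta+(1+\delta)a^2}{2\delta a^2}.$$
Note that $\nu(a)a^q-1=g(a)/(2\delta)>0$ and
$1+\nu(a)a^2=(1+\delta)(1+a^2)/(2\delta)$. By (\ref{c2}), the size is at most
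$\sqrt{1+\nu a^2}\,(2/(\nu a^q-1))^{1/q}\sigma$. The factor in front of
$\sigma$ decreases in $\nu$, since its logarithmic derivative is less than
$1/(2\nu)-1/(q\nu)$. At $\nu=\nu(a)$ it equals $\Psi(a)$. With Lemma
\ref{upper} this gives $\cW(\sigma,0)\le E(\sigma,0)\le C^*\sigma$.

Conversely, let $a=a_*$, $\nu=\nu(a_*)$ and $D=\Id$. Split the coordinates
into sets $I,J$ with $|I|=s$ and $|J|=\lceil\nu s\rceil$, and let $\phi,\psi$
be their normalized indicator vectors. Put
$$x=\phi+a\sqrt\nu\,\psi,\qquad
A=\sqrt{1+\delta}\,\bigl(\Id-xx^*/\|x\|_2^2\bigr).$$
We have $\|x_{[2s]}\|_2^2\le1+a^2=\frac{2\delta}{1+\delta}\|x\|_2^2$, so
$\delta_{2s}\le\delta$. Let $J_1\subset J$ be a smallest set for which
$P=\|x_{I\cup J_1}\|_q^q$ exceeds $Q=\|x_{J\setminus J_1}\|_q^q$. Put
$f=-x_{I\cup J_1}$ and $y=Af$. The feasible set is the line $f+\mR x$, and
$$\|f+\tau x\|_q^q=P|1-\tau|^q+Q|\tau|^q\ge Q+(P-Q)|1-\tau|^q.$$
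So $\hat f=f+x$ is the unique minimizer, and the error is $\sqrt{1+\nu a^2}$.
As $s\to\infty$,
$$\sigma(f)^q=s^{q/2-1}\|x_{J_1}\|_q^q\longrightarrow(\nu a^q-1)/2.$$
Hence $\|\hat f-f\|_2/\sigma(f)\to C^*$. Rescaling $f$ gives
$\cW(\sigma,0)\ge C^*\sigma$.
\end{proof}

\begin{rem}
When $a_*=1$, the signals $f$ and $f+x$ above have the same data, and
$\sigma(f+x)/\sigma(f)\to1$. Every recovery method makes an error of at least
$\|x\|_2/2$ on one of them. So in this range no method has a worst-case
constant below $C^*/2$.
\end{rem}

\subsection{Special case: $d\le4s$}
Better conditions were obtained in \cite{LiLin,WLZ} when there are at most
$4s$ coefficients. We show that this restriction does not move the threshold.
It improves the noiseless constant only when it forces $A$ to be injective.

\begin{thm}
Let $d\le4s$ and $\delta_{2s}\le\delta$. If $\delta<1/3$, then $A$ is
injective and $\|\hat f-f\|_2\le2\varepsilon/\sqrt{1-3\delta}$. If
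$1/3\le\delta<\delta(q)$, the best constant $C_0$ in (\ref{form}) for
$\varepsilon=0$ is still $C^*$. It tends to infinity as $\delta$ increases to
$\delta(q)$.
\end{thm}
\begin{proof}
Lemma \ref{round} with $k=2s$ and all $p_j=1/2$ gives
$M(v)\le4\delta\|v\|_2^2$ on $\mR^d$. By (\ref{Mx}),
$\|Ah\|_2^2\ge(1-3\delta)\|h\|_2^2$ for every $h$. This proves the first
claim.

For the second it suffices to show that $\nu(a_*)\le3$, since the example in
Theorem \ref{noiseless} then has $n=d\le4s$. If $a_*=1$, then
$\nu(a_*)=1/\delta\le3$. Otherwise $\chi(a_*)=0$ gives
$$(1-\delta)a_*^{-2}\le(1+\delta)-2(1-\delta)+2\delta=5\delta-1,$$
and again $\nu(a_*)\le3$. The last claim follows from the case of equality in
(\ref{gpos}).
\end{proof}

\section{Recovery under the one-sided $D$-RIP}
We now drop the upper bound on $2s$-sparse vectors. We first check that a
normalization of $A$ on the frame elements can take its place.

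\begin{lemma}\label{columns}
Suppose that $\|ADv\|_2^2\ge(1-\delta)\|Dv\|_2^2$ on $\Sigma_{2s}$ and that
$\|AD_j\|_2\le\|D_j\|_2$ for all $j$. Then $A$ has the one-sided $D$-RIP of
order $2s$ with constant $\delta$.
\end{lemma}
\begin{proof}
We have $N(e_j)\le\delta\|D_j\|_2^2\le\delta$, and $N\ge0$ on $\Sigma_2$. For
$i\ne j$, the parallelogram law gives
$N(\xi e_i+\eta e_j)\le2\xi^2N(e_i)+2\eta^2N(e_j)\le2\delta(\xi^2+\eta^2)$.
\end{proof}

The hypothesis is strictly weaker than a bound on $\delta_{2s}$. For example,
take $D=\Id$ and $A^*A=(1-\delta)\Id+\delta\mathbf 1\mathbf 1^*$, where
$\mathbf 1$ is the vector of ones. The lemma applies, although $\|Av\|_2^2$
reaches $1+(2s-1)\delta$ on unit vectors in $\Sigma_{2s}$.

Define
$$\lambda_q=\sup_{0<a\le1}\frac{1+a^{2-2q}}{1+a^{2-q}},\qquad
\delta^-(q)=\frac1{2\lambda_q-1}.$$

\begin{lemma}\label{lambda}
We have $\delta^-(q)\ge(2-q)/(2+q)$. If $\theta\ge1$, every weakly admissible
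point with $\nu a^q\le\theta$ satisfies
$\rho\ge(1+\delta-2\delta\theta^2\lambda_q)(1+\nu a^2)$.
\end{lemma}
\begin{proof}
The weighted arithmetic-geometric mean inequality gives
$(2-q)a^{2-2q}\le(2-2q)a^{2-q}+q$. Hence $\lambda_q\le2/(2-q)$, which is the
first claim.

For the second, $(\alpha+\nu a\beta)^2\le2\delta(1+\nu^2a^2)$ by (\ref{c1}).
This settles the case $a=0$, since $\lambda_q\ge1$. For $a>0$, the ratio
$(1+\nu^2a^2)/(1+\nu a^2)$ increases in $\nu\ge1$. As $\nu\le\theta a^{-q}$,
the ratio is at most
$$\frac{1+\theta^2a^{2-2q}}{1+\theta a^{2-q}}\le\theta^2\lambda_q.$$
\end{proof}

The following theorem is the main result of this section.

\begin{thm}\label{main2}
Let $0<q\le1$ and $0<\delta<1$. Then
$\cW^-(\sigma,\varepsilon)=E^-(\sigma,\varepsilon)$ for all $\sigma\ge0$ and
$\varepsilon>0$. Moreover, the following hold.
\begin{itemize}
\item[(i)] Suppose that $\delta<\delta^-(q)$, which is the case if
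$q<2(1-\delta)/(1+\delta)$. Choose $\theta>1$ with
$2\delta\theta^2\lambda_q<1+\delta$. If $A$ has the one-sided $D$-RIP of order
$2s$ with constant $\delta$ and $\|Af-y\|_2\le\varepsilon$, where
$\varepsilon\ge0$, then every solution of $(P_{q,\varepsilon})$ satisfies
$$\|\hat f-f\|_2\le\max\Bigl\{c_q(\theta)\,\sigma(f),\
\frac{2\varepsilon}{\sqrt{1+\delta-2\delta\theta^2\lambda_q}}\Bigr\}.$$
\item[(ii)] For $\varepsilon>0$,
$$\cW^-(0,\varepsilon)=
\begin{cases}
2\varepsilon\big/\sqrt{1-\delta/\delta^-(q)},&\delta<\delta^-(q),\\
\infty,&\delta\ge\delta^-(q).
\end{cases}$$
In particular, the condition $\delta<\delta^-(q)$ in (i) is sharp.
\end{itemize}
\end{thm}
\begin{proof}
The equality $\cW^-=E^-$ follows from Lemmas \ref{weak} and \ref{lower}. For
(i), apply Lemma \ref{weak}. Bound the size of a weakly admissible point by
(\ref{branch}) if $\nu a^q\ge\theta$, and by Lemma \ref{lambda} and (\ref{c3})
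otherwise.

For (ii), let $\sigma=0$ and $u>0$. Then (\ref{c2}) reads $\nu a^q\le1$. Lemma
\ref{lambda} with $\theta=1$ gives
$$\frac\rho{1+\nu a^2}\ge1+\delta-2\delta\lambda_q
=1-\frac\delta{\delta^-(q)}.$$
On the other hand, take $0<a\le1$ and $\nu=a^{-q}$, and let $(\alpha,\beta)$
be the positive multiple of $(1,a^{1-q})$ with $\alpha^2+\beta^2=2\delta$.
Then (\ref{c1}) and (\ref{c2}) hold for every $u\ge0$, and
$$\frac\rho{1+\nu a^2}=1+\delta-2\delta\,\frac{1+a^{2-2q}}{1+a^{2-q}}.$$
So the infimum of $\rho/(1+\nu a^2)$ is exactly $1-\delta/\delta^-(q)$. The
formula now follows from (\ref{c3}).
\end{proof}

\begin{rem}
Expanding in $q$ shows that $\kappa_q(1)$ and $\lambda_q$ both equal
$1+cq+O(q^2)$, where $c=\max_{0<a\le1}a^2\ln(1/a)/(1+a^2)\approx0.139$. Hence
$\delta(q)$ and $\delta^-(q)$ both equal $1-2cq+O(q^2)$. To first order in
$q$, nothing is lost by dropping the upper bound of order $2s$. For $q=1$ the
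two thresholds are $1/\sqrt2$ and $1/3$.
\end{rem}

\begin{rem}
The upper bounds in this paper use only that $\hat f$ is feasible and that
$\|D^*\hat f\|_q\le\|D^*f\|_q$. They hold for every $s$ and every tight frame.
Exactness refers to the supremum over all $s$ and all tight frames. We do not
claim it for a fixed $s$, or for $D=\Id$ when $\varepsilon>0$.
\end{rem}

\end{document}
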